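# The Price of Choosing the Nonparametric Covariates in Doubly Robust Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented transfer regression learning (ATReL) corrects for covariate shift with a weight model and an imputation model, only one of which has to be correct. Both are nonparametric in a block $Z$ of covariates, and the authors of the method ask how $Z$ could be chosen from the data. We find the minimax cost of this choice for estimating the target mean with two $d$-dimensional candidates. We assume equal sample sizes, bounded outcomes and weights, parametric parts consisting of intercepts, and $\nu$-Hölder limits for all four working fits. In the source population each candidate is uniform, and their joint density is unknown and only assumed to be bounded above and below.

If the valid candidate is known, or if both models are correct for it, the rate $n^{-4\nu/(4\nu+d)}+n^{-1/2}$ is attainable. When neither is guaranteed, the minimax rate is $n^{-2\nu/(4\nu+d)}$ for $\nu<d/4$, $n^{-\nu/d+o(1)}$ for $d/4\le\nu\le d/2$, and $n^{-1/2}$ for $\nu>d/2$. Thus smoothness $d/4$ suffices for $n^{1/2}$-consistency when $Z$ is given, while $d/2$ is necessary when it must be chosen. Without smoothness, fits that are uniformly $\delta$-accurate for both candidates can leave a minimax error of order $\delta$ at every sample size. The lower bounds rest on a latent variable model whose likelihoods under the two candidates agree to first order on all trees of a prescribed size.

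## 1 Introduction

### 1.1 Background

Under covariate shift, a labeled source population and an unlabeled target population share the regression function $\mu(X)$, and their covariate laws differ by a density ratio $\omega(X)$. Liu, Zhang, Liao and Cai (2020) proposed the working models
$$
\omega(X)=\exp\{\psi^{\sf T}\alpha+h(Z)\},\qquad \mu(X)=g\{\phi^{\sf T}\gamma+r(Z)\},\tag{1}
$$
where $\psi,\phi$ are fixed bases and $Z$ is a subvector of $X$. Their ATReL estimator is $n^{1/2}$-consistent if one model is correct, the parametric fits converge at rate $n^{-1/2}$, and both nonparametric fits approach their limits at rate $o_p(n^{-1/4})$. They verify these rates for Hölder smoothness $\nu>d=\dim Z$.

The block $Z$ is supplied by the analyst. In their discussion, Liu et al. name this as a limitation and call for a data-driven choice. One might expect a choice between two candidates to be nearly free, as it is in prediction. We show that it can change the polynomial rate of convergence, and we determine the new exponent.

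### 1.2 Problem statement

Let $X=(Z_1,Z_2)$, where $Z_1,Z_2\in[0,1]^d$ are the candidates for $Z$. We observe $n$ independent copies of $(X,Y)$ from the source and, independently, $n$ copies of $X$ from the target. Write $\mathbb E_1$ and $\mathbb E_0$ for source and target expectations. The parameter is
$$
\theta=\mathbb E_0Y=\mathbb E_1\{\omega(X)\mu(X)\},
$$
which corresponds to the intercept-only regression of Liu et al.

To isolate the effect of choosing $Z$, we take $\psi=\phi=1$ in (1). The weights in the calibration equations of ATReL are then functions of the chosen $Z_j$ and cancel at the population level. Its preliminary and calibrated fits both estimate
$$
w_j(z)=\mathbb E_1\{\omega(X)\mid Z_j=z\},\qquad m_j(z)=\mathbb E_1(Y\mid Z_j=z).
$$
Call candidate $j$ *valid* if $\omega(X)=w_j(Z_j)$ or $\mu(X)=m_j(Z_j)$. In either case $\theta$ equals
$$
\theta_j=\mathbb E_1\{w_j(Z_j)m_j(Z_j)\}.
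$$
We ask how well $\theta$ can be estimated when some candidate is valid, but we are not told which.

### 1.3 Literature review and our contribution

For a given $Z$, the relevant theory is that of Robins et al. (2008, 2009). With a known or sufficiently smooth covariate density, they found the rate $n^{-4\nu/(4\nu+d)}+n^{-1/2}$ for functionals such as $\theta_j$. Balakrishnan et al. (2023), Bonvini et al. (2024) and Jin and Syrgkanis (2025) give lower bounds in terms of the errors of black-box nuisance fits. Those bounds are of second order in the errors.

The closest work on several candidates concerns attainable guarantees. Han and Wang (2013) combine finitely many parametric models, and Cui and Tchetgen Tchetgen (2019) select among learners of the nuisance functions. Ghosh and Rothenhäusler (2025) treat several adjustment sets, at least one of them valid, by reweighting the population of interest. Our parameter is fixed and identified, so the difficulty is purely statistical. We are not aware of an earlier minimax rate for this selection problem.

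Under Assumptions 1–3 below, our results are as follows. The first two rows are attainable rates, and the last row is the minimax rate.

| Prior knowledge | $\nu<d/4$ | $d/4\le\nu\le d/2$ | $\nu>d/2$ |
|---|---|---|---|
| A specified candidate is valid | $n^{-4\nu/(4\nu+d)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Both models hold for some candidate | $n^{-4\nu/(4\nu+d)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Some candidate is valid | $n^{-2\nu/(4\nu+d)}$ | $n^{-\nu/d+o(1)}$ | $n^{-1/2}$ |

Misspecification alone and selection alone both leave the classical rate intact. Together they replace it by its square root when $\nu<d/4$. The resulting rate is the one familiar from goodness-of-fit testing (Ingster, 1987).

Rough covariate densities are known to slow other problems (Aronow and Lopatto, 2026; Hou and Li, 2026). Here the density of each candidate is known, and both $\theta_1$ and $\theta_2$ can be estimated at the classical rate. The entire loss comes from deciding which of them equals $\theta$.

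The main new tool is Lemma A1. Its proof uses the linear independence of graph homomorphism functions, an idea from graph limit theory (Lovász, 2012). We apply it by viewing the sample as a sparse random graph with hidden vertex types, as in the analysis of block models (Mossel et al., 2015).

The upper bounds adapt known devices. One is multiresolution estimation of cubic functionals (Kerkyacharian and Picard, 1996; Robins et al., 2008). The others are minimax balancing (Hirshberg and Wager, 2021) and the calibration of imputations on a pooled sample (Wang and Shah, 2020), which Liu, Wang and Wang (2023) combined with calibrated weights in sparse models.

### 1.4 Outline of the paper

Section 2 defines two estimators. Section 3 states the assumptions and results, and Section 4 discusses their scope. Appendix A proves the lower bounds, and Appendices B and C prove the upper bounds.

## 2 Method

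### 2.1 A doubly robust functional for each pair of candidates

Using candidate $j$ for the weights and candidate $l$ for the imputation gives
$$
\Theta_{jl}=\theta_j+\theta_l-C_{jl},\qquad C_{jl}=\mathbb E_1\{w_j(Z_j)m_l(Z_l)\}.
$$
Since $\mathbb E_1(w_j\mu)=\theta_j$ and $\mathbb E_1(\omega m_l)=\theta_l$,
$$
\theta-\Theta_{jl}=\mathbb E_1\big[\{\omega-w_j(Z_j)\}\{\mu-m_l(Z_l)\}\big].\tag{2}
$$
If $\omega$ is a function of $Z_1$, then $w_2$ is a conditional expectation of $w_1$, so its norm is no larger. The same holds for $\mu$. This suggests choosing $j$ and $l$ by comparing norms.

### 2.2 Selection by comparing norms

Suppose that each $Z_j$ is uniform in the source population. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,1]^d$. Let $\Pi_k$ denote the projection, and also its kernel, onto piecewise polynomials of degree less than $\nu$ on $k$ congruent cubes.

Split each sample into three equal parts. A fit $\widehat w_{j,k}$ is the average of $\Pi_k(\cdot,Z_j)$ over a target part. A fit $\widehat m_{j,k}$ is the average of $Y\Pi_k(\cdot,Z_j)$ over a source part. Take $k\asymp n^{2d/(4\nu+d)}$ and $k_0\asymp n$.

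1. Estimate each of $\theta_j=\langle w_j,m_j\rangle$, $\|w_j\|^2$ and $\|m_j\|^2$ by the inner product of a first-part fit and a second-part fit at resolution $k$.
2. Let $\hat\jmath$ maximize the estimate of $\|w_j\|^2$, and let $\hat l$ maximize that of $\|m_l\|^2$.
3. For $j\ne l$, let $\widehat C_{jl}(k,k')$ be the average of $\widehat w_{j,k}(Z_j)\widehat m_{l,k'}(Z_l)$ over the third source part, using first-part fits. Put
$$
\widehat C_{jl}=\widehat C_{jl}(k,k_0)+\widehat C_{jl}(k_0,k)-\widehat C_{jl}(k_0,k_0),\qquad \widehat C_{jj}=\widehat\theta_j.
$$

The estimator is $\widehat\theta_{\sf sel}=\widehat\theta_{\hat\jmath}+\widehat\theta_{\hat l}-\widehat C_{\hat\jmath\hat l}$.

### 2.3 Balancing over all candidates

The second estimator does not use the covariate law. Let $\mathcal H$ contain the weight functions allowed by any candidate, with values in $[0,\Lambda]$. Let $\mathcal F$ contain the allowed regression functions, with values in $[0,1]$.

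Let $\widehat c(w)$ be the average of $w(X)Y$ over the second half of the source sample. For $i\le n'=\lfloor n/2\rfloor$, toss a fair coin $S_i$. Let $(X_i,Y_i)$ be the $i$th source observation if $S_i=1$, and let $X_i$ be the $i$th target observation otherwise. Write $\mathbb M f=(2/n')\sum_{i\le n'}f_i$, identifying a function with its values at the $X_i$.

1. Choose $\xi\in[0,1]^{n'}$ to minimize $\sup_{w\in\mathcal H}|\mathbb M(\xi w)-\widehat c(w)|$.
2. Put $\mathcal F^+=\mathcal F\cup\{\xi(1+w):w\in\mathcal H\}$, and define the imbalance
$$
I(v)=\sup_{f\in\mathcal F^+}\big|\mathbb M[\{Sv-(1-S)\}f]\big|.
$$
3. Let $\widehat v$ minimize $I$ over $[0,\Lambda]^{n'}$, and let $\widehat w$ minimize it over $\mathcal H$.

The estimator $\widehat\theta_{\sf bal}$ is the point of the interval $\mathbb M(S\widehat wY)\pm I(\widehat w)$ nearest to $\mathbb M(S\widehat vY)$.

## 3 Theoretical analysis

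Fix $d\ge1$, $\nu>0$, $L>1$ and $\Lambda>1$. Let $\Sigma(\nu,L)$ be the usual Hölder ball on $[0,1]^d$: derivatives of order less than $\nu$ are bounded by $L$, and those of order $\lceil\nu\rceil-1$ are $(\nu+1-\lceil\nu\rceil)$-Hölder with constant $L$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the law of the data.

**Assumption 1 (Regularity).** We have $Y\in[0,1]$ and $\omega\le\Lambda$. The source density $p$ of $(Z_1,Z_2)$ satisfies $1/\Lambda\le p\le\Lambda$, and under it each $Z_j$ is uniform on $[0,1]^d$.

**Assumption 2 (Specification).** At least one candidate is valid.

**Assumption 3 (Smoothness of the limits).** The functions $w_1,w_2,m_1,m_2$ belong to $\Sigma(\nu,L)$.

**Remark 1.** Assumption 3 is the analogue of Assumption A2 of Liu et al., imposed for both candidates. They state smoothness on the link scale. For a smooth link with positive derivative, this only changes $L$ when the functions stay away from the ends of their ranges, as they do in our lower bounds.

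Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Let $\mathcal P_j\subset\mathcal P$ consist of those for which candidate $j$ is valid. Let $\mathcal P_{\sf both}\subset\mathcal P$ consist of those for which both models hold for the same unknown candidate. For a set $\mathcal Q$ of laws, put
$$
R_n(\mathcal Q)=\inf_{\widehat\theta}\sup_{\mathcal Q}\mathbb E|\widehat\theta-\theta|.
$$

**Proposition 1.** Each of $R_n(\mathcal P_1)$, $R_n(\mathcal P_2)$ and $R_n(\mathcal P_{\sf both})$ is $O(e_n)$, where $e_n=n^{-4\nu/(4\nu+d)}+n^{-1/2}$.

The bound for $\mathcal P_j$ is the classical one and serves as a benchmark. The next proposition does not use Assumptions 1–3.

**Proposition 2.** Let $X$ take values in any measurable space. Suppose that $\mathcal H$ and $\mathcal F$ are compact in the supremum norm, with log covering numbers $O(t^{-d/\nu})$ at radius $t\le 1$. Uniformly over all laws with $Y\in[0,1]$, $\omega\le\Lambda$, and either $\omega\in\mathcal H$ or $\mu\in\mathcal F$,
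$$
\mathbb E|\widehat\theta_{\sf bal}-\theta|\lesssim r_n:=\begin{cases}n^{-\nu/d},&\nu<d/2,\\ n^{-1/2}\log n,&\nu=d/2,\\ n^{-1/2},&\nu>d/2.\end{cases}
$$

Hölder balls satisfy this entropy condition (van der Vaart and Wellner, 1996, Theorem 2.7.1), so the proposition applies to $\mathcal P$. It also applies to the full models (1) with any fixed list of $d$-dimensional candidates, provided the bases are bounded, $\alpha,\gamma$ lie in compact sets, $h,r\in\Sigma(\nu,L)$, and $g$ is Lipschitz with values in $[0,1]$.

We now state the main result.

**Theorem 1.** For the class $\mathcal P$ defined by Assumptions 1–3, the following hold.

(i) If $\nu<d/4$, then $R_n(\mathcal P)\asymp n^{-2\nu/(4\nu+d)}$.

(ii) If $d/4\le\nu<d/2$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$
c_\epsilon\, n^{-\nu/d-\epsilon}\le R_n(\mathcal P)\lesssim n^{-\nu/d}.
$$

(iii) If $\nu>d/2$, then $R_n(\mathcal P)\asymp n^{-1/2}$. If $\nu=d/2$, then $n^{-1/2}\lesssim R_n(\mathcal P)\lesssim n^{-1/2}\log n$.

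The upper bound is attained by $\widehat\theta_{\sf sel}$ in (i), and by $\widehat\theta_{\sf bal}$ in (ii) and (iii).

**Remark 2.** The lower bounds in (i) and (ii) hold on a much smaller class. There $Y$ is binary, the weight model is known to be the correct one, and the imputation limits are the known functions
$$
m_1(z)=q(z):=\tfrac38+\tfrac14z^{(1)},\qquad m_2(z)=\tfrac12,\tag{3}
$$
where $z^{(1)}$ is the first coordinate of $z$. On this class, $\theta_j=\mathbb E_0m_j(Z_j)$ is estimated at rate $n^{-1/2}$ by a sample mean, for every $\nu$. Since $\Lambda>1$ is arbitrary, $p$ may also be confined to any fixed uniform neighborhood of the independence density.

The main theorem of Liu et al. allows arbitrary learners and constrains only their errors. The next result shows that such constraints, imposed candidate by candidate, do not suffice for selection.

**Theorem 2.** For $0<\delta\le\min(1/2,\Lambda-1)$, let $\mathcal Q_\delta$ be the set of laws that satisfy Assumptions 1 and 2, equation (3), and $\|w_j-1\|_\infty\le\delta$ for $j=1,2$. There is $c>0$, depending only on $\Lambda$ and $d$, such that
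$$
c\,\delta\le R_n(\mathcal Q_\delta)\le\delta\qquad\text{for every }n.
$$

**Remark 3.** Take $\delta=n^{-1/4}/\log n$. On $\mathcal Q_\delta$, the fits $\widehat w_j=1$ and $\widehat m_j=m_j$ meet the error conditions in Assumption 3 of Liu et al. for both candidates. Yet every estimator has worst-case error of order at least $n^{-1/4}/\log n$. When $Z$ is unknown, the nuisance error enters at first order.

**Remark 4.** The idea of the lower bound is as follows. Divide the range of each candidate into $k\gg n$ cells, and regard an observation as an edge between its two cells. With high probability the resulting graph is a forest. We give each cell a hidden type and perturb the density ratio by a function of the type, using the first endpoint of each edge under one hypothesis and the second under the other.

The dependence between $Z_1$ and $Z_2$ is designed so that, on every tree with at most $J$ edges, the choice of endpoint has no first-order effect on the likelihood. For perturbations of size $\delta$, what remains in the squared Hellinger distance is a second-order term $n^2\delta^4/k$ and a term $n\delta^2(n/k)^J$ from larger trees. The latter is negligible for large $J$. Smoothness allows $\delta\asymp k^{-\nu/d}$. The constraint $n^2\delta^4\lesssim k$ then gives (i), and the constraint $k\gg n$ gives (ii).

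## 4 Discussion

**Contribution and limitation.** In our setting, the condition $\nu>d$ used for ATReL can be lowered to $\nu\ge d/4$ for $n^{1/2}$-consistency when $Z$ is given. When $Z$ is chosen from the data, it can be lowered to $\nu>d/2$ and not below $d/2$. This is exactly the smoothness at which a Hölder function can be estimated at rate $n^{-1/4}$. The results are uniform risk bounds. They do not give limiting distributions, and both estimators require $\nu$. We have not determined the subpolynomial factor for $d/4\le\nu\le d/2$.

**Parametric components.** By Proposition 2, selection among finitely many full models (1) is compatible with $n^{1/2}$-consistency for the mean when $\nu>d/2$, under the boundedness conditions stated there. No assumption on the limits of the wrong models is needed. Proposition 1 and the upper bound in Theorem 1(i) are proved only for parametric parts consisting of intercepts.

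**Dependence between the candidates.** The densities in our lower bounds are infinitely differentiable, but their derivatives grow with $n$. A fixed smoothness bound on $p$ would exclude them. The rates under such a bound remain open, as do the rates when the target sample is much larger than the source sample.

# Appendix

Throughout, $s=\nu/d$.

## A Proof of the lower bounds in Theorems 1 and 2

### A.1 An identity on trees

Fix $\eta=\min\{1/16,(1-1/\Lambda)/4\}$. A *system* consists of a finite set $\mathcal T$ of types, a law $\pi$ on $\mathcal T$ with full support, a label $\varphi:\mathcal T\to\{-1,1\}$ with mean zero, and a kernel
$$
K(t,b;t',b')=\sum_{i,i'\in\{0,1\}}K_{ii'}(t,t')\,b^i(b')^{i'},\qquad b,b'\in[-1,1].
$$
The kernel must be symmetric under exchanging $(t,b)$ and $(t',b')$, and must satisfy
$$
|K-1|<\eta,\qquad \mathbb E_{t'\sim\pi}K(t,b;t',0)=1\quad\text{for all }t,b.\tag{A1}
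$$
The variables $b,b'$ will carry the values of smooth bump functions.

**Lemma A1.** For every $J\ge1$ there are a system, a function $a:\mathcal T\to[-1,1]$ and a number $\kappa>0$ with the following property.

Let $T$ be a tree with at most $J$ edges, possibly a single vertex. Give each vertex $u$ a label $\ell_u\in\{-1,1\}$, and each endpoint $u$ of an edge $e$ a number $b_{u,e}\in[-1,1]$. Draw independent types $t_u\sim\pi(\cdot\mid\varphi=\ell_u)$, and put $K_e=K(t_u,b_{u,e};t_{u'},b_{u',e})$ for $e=\{u,u'\}$. Then, for every vertex $v$,
$$
\mathbb E\Big\{a(t_v)\prod_eK_e\Big\}=\kappa\Big(\sum_u\ell_u\Big)\prod_e(1+b_{e^+,e}),\tag{A2}
$$
where $e^+$ is the endpoint of $e$ farther from $v$. Consequently, for every edge $e=\{u,u'\}$,
$$
\mathbb E\Big[\big\{(1+b_{u,e})a(t_u)-(1+b_{u',e})a(t_{u'})\big\}\prod_fK_f\Big]=0.\tag{A3}
$$

*Proof.* Moving $v$ from $u$ to $u'$ changes only the factor belonging to $e$ on the right side of (A2). Hence (A3) follows from (A2).

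*Step 1: reduction to finitely many linear equations.* Define a *decorated tree* $\tau$ recursively as a bit $\varepsilon$ at its root, together with a finite multiset of branches $(i,i',\sigma)$. Here $\sigma$ is a decorated tree, and $i,i'$ are bits at the near and far ends of the edge leading to it. Put
$$
H_\tau(t)=\varphi(t)^{\varepsilon}\prod_{(i,i',\sigma)}\mathbb E_{t'\sim\pi}\{K_{ii'}(t,t')H_\sigma(t')\}.\tag{A4}
$$
Let $G(\tau)=1$ if exactly one vertex of $\tau$ has bit 1 and all near-end bits are 0. Otherwise let $G(\tau)=0$.

Both sides of (A2) are multi-affine in the numbers $b_{u,e}$. Compare their coefficients, and then take Fourier coefficients in the labels, which are uniform signs under $\pi$. This shows that (A2) follows from
$$
\mathbb E_\pi(aH_\tau)=\kappa\,G(\tau)\quad\text{for all }\tau\text{ with at most }J\text{ edges}.\tag{A5}
$$

Let $\bullet$ be the single vertex with bit 0, so that $H_\bullet=1$. Call the branches $(0,0,\bullet)$ and $(1,0,\bullet)$ *trivial*. By (A1), their factors in (A4) are 1 and 0 respectively. Deleting a branch $(0,0,\bullet)$ anywhere in $\tau$ therefore changes neither $H_\tau$ nor $G(\tau)$. If $\tau$ contains a branch $(1,0,\bullet)$ anywhere, both vanish.

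So it is enough to satisfy (A5) for *reduced* trees, those with no trivial branch. If their functions $H_\tau$ are linearly independent, we can solve (A5) with $\kappa=1$ and then rescale $a$ into $[-1,1]$.

*Step 2: linear independence.* Let $\mathcal R_h$ be the finite set of reduced trees with at most $J$ edges and height at most $h$. We show by induction that some system makes $(H_\tau)_{\tau\in\mathcal R_h}$ linearly independent. For $h=0$, take $\mathcal T=\{-1,1\}$, $\varphi(t)=t$ and $K=1$.

Suppose we have such a system for $h$. A *row* is a quadruple $\varrho=(\varrho_{ii'})$ of functions on $\mathcal T$. Put
$$
y_{i,i',\sigma}(\varrho)=\mathbb E_\pi(\varrho_{ii'}H_\sigma),\qquad \sigma\in\mathcal R_h.
$$
By the induction hypothesis, the linear map $\varrho\mapsto y(\varrho)$ is onto, and hence open.

Call a row admissible if $y_{0,0,\bullet}=1$, $y_{1,0,\bullet}=0$, and $|\sum\varrho_{ii'}b^i(b')^{i'}-1|<\eta$ everywhere. The row with $\varrho_{00}=1$ and all other entries zero is admissible. Thus, as $\varrho$ ranges over admissible rows, the coordinates of $y(\varrho)$ indexed by nontrivial branches fill a nonempty open set. This set contains a product grid with $J+1$ points on each axis.

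For each grid point, choose an admissible row $\varrho$ that attains it. Add two new types $t$, with labels $\pm1$, and set $K_{ii'}(t,t')=\varrho_{ii'}(t')$ for old types $t'$. Extend $K$ by symmetry, and set $K=1$ between new types.

For the moment give the new types probability zero. Then (A1) still holds, and the functions (A4) are unchanged on the old types. For $\tau\in\mathcal R_{h+1}$ and a new type $t$ with row $\varrho$,
$$
H_\tau(t)=\varphi(t)^\varepsilon\prod_{(i,i',\sigma)}y_{i,i',\sigma}(\varrho).
$$
Distinct trees give distinct monomials, of degree at most 1 in $\varphi$ and at most $J$ in each grid coordinate. These are linearly independent on the product of $\{-1,1\}$ and the grid.

Finally, mix $\pi$ with weight $\zeta>0$ of the uniform law on the new types. The label still has mean zero. With expectations under this new law, put $U(t,b)=\mathbb E_{t'}K(t,b;t',0)-1$, and replace $K$ by
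$$
K(t,b;t',b')-U(t,b)-U(t',b')+\mathbb E_tU(t,0).
$$
This kernel is symmetric, has the required form, and satisfies the equality in (A1). As $\zeta\to0$, we have $U\to0$ uniformly, and every $H_\tau$ tends to its previous value. Linear independence and the strict inequality in (A1) therefore hold for small $\zeta>0$. This completes the induction, and $h=J$ gives the lemma. ∎

For a single vertex, (A2) gives $\mathbb E_\pi(a\mid\varphi=\ell)=\kappa\ell$. In particular, $\mathbb E_\pi a=0$.

### A.2 The two priors

Fix $J$ and the objects of Lemma A1. In the rest of this appendix, constants may depend on $J$.

Choose smooth functions $B:[0,1]^d\to[0,2]$ and $\chi:[0,1]^d\to[0,1]$, both vanishing near the boundary. Require that $\int B=1$, that $B$ is symmetric about the center, and that $\chi=1$ on the support of $B$.

Let $k$ be the $d$th power of an even integer. Divide the range of each candidate into $k$ congruent cells. From now on, $B(z)$ and $\chi(z)$ denote the rescaled copies of these functions on the cell containing $z$. Give a cell the label $+1$ if it lies in $\{z^{(1)}\ge1/2\}$, and $-1$ otherwise. Draw the types of all $2k$ cells independently from $\pi$ conditioned on their labels.

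Let $t_j(z)$ be the type of the cell of candidate $j$ that contains $z$. Let $\pi_{j,z}$ be the law of a type that equals $t_j(z)$ with probability $\chi(z)$ and is a fresh draw from $\pi$ otherwise. Define
$$
p^\circ(z_1,z_2)=\sum_{t,t'}\pi_{1,z_1}(t)\,\pi_{2,z_2}(t')\,K\{t,B(z_1)-1;\,t',B(z_2)-1\},
$$
$$
A_j(z)=a\{t_j(z)\}B(z).
$$
Near cell boundaries, $\pi_{j,z}=\pi$ and $B=0$. Hence $p^\circ$ and $A_j$ are smooth, with derivatives of order $i$ bounded by $C_ik^{i/d}$.

To make the marginals exactly uniform, put
$$
p=1+p^\circ-\int p^\circ dz_1-\int p^\circ dz_2+\iint p^\circ .
$$
Then $|p-1|\le4\eta$, so that $1/\Lambda\le p\le\Lambda$ and $p\ge3/4$.

Let $0<\delta\le1/8$. Under *prior $j$*, the source density is $p$, the outcome is binary, and
$$
\mu=\frac{q(z_1)}{p(z_1,z_2)},\qquad \omega=1+\delta\Big\{A_j(z_j)-\int A_j\Big\},
$$
with $q$ as in (3). Since $3/8\le q\le5/8$, we have $0<\mu<1$. Also $\mathbb E_1\omega=1$ and $|\omega-1|\le4\delta$. Candidate $j$ is valid, and (3) holds because $p\mu=q$.

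Each $w_l-1$ is an integral of $p(\omega-1)$ over the other candidate. Its derivatives of order $i$ are therefore $O(\delta k^{i/d})$, and its $\nu$-Hölder norm is $O(\delta k^s)$. Thus both priors are supported on $\mathcal P$ when $\delta k^s$ is a small enough constant. For any $k$, they are supported on $\mathcal Q_{4\delta}$ when $4\delta\le\Lambda-1$.

The parameter is $\theta=\iint q\,\omega$. Under prior 2 it equals $1/2$. Under prior 1,
$$
\theta-\tfrac12=\delta\int(q-\tfrac12)A_1=\frac{\delta}{4k}\sum_u\big(c_u-\tfrac12\big)a(t_u),
$$
where the sum is over the cells of candidate 1 and $c_u$ is the first coordinate of the center of $u$. This has mean $\kappa\delta/16$ and variance at most $\delta^2/k$. By Chebyshev's inequality,
$$
\theta\ge\tfrac12+\kappa\delta/32\quad\text{with probability }1-O(1/k)\text{ under prior 1}.\tag{A6}
$$

### A.3 The distance between the mixtures

Let $Q_j$ be the law of the two samples under prior $j$, and put $\lambda=n/k$. We write $\mathsf H^2$ for the integral of the squared difference of root densities. It is subadditive over products, and $\mathrm{TV}\le\mathsf H$.

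**Lemma A2.** If $\lambda$ is below a sufficiently small constant, then
$$
\mathrm{TV}(Q_1,Q_2)^2\lesssim \frac1n+\lambda+\frac{n^2\delta^4}{k}+n\delta^2\lambda^J .
$$

*Proof. Step 1: reduction to a coloring experiment.* Draw $8n$ independent uniform points $(z_1,z_2)$. Given the cell types, color them independently with colors $0,1,2,3$. Under hypothesis $j$, the first three colors have probabilities
$$
\frac{p^\circ-q(z_1)}4,\qquad\frac{q(z_1)}4,\qquad\frac{p^\circ\{1+\delta A_j(z_j)\}}4,\tag{A7}
$$
and color 3 has the remaining probability. All four probabilities are at least $1/16$. Read colors 0 and 1 as source observations with $Y=0$ and $Y=1$, and color 2 as a target observation. The purpose of color 3 is to make the locations of the points independent of the types.

A point is a source observation with probability at least $1/6$, and likewise for the target. So at least $n$ of each occur, except with probability $O(1/n)$. Up to this error, and given the types, the first $n$ of each kind form independent samples from the normalized densities in (A7).

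Let $\Delta$ be the sum, over the two candidates, of the $\ell_1$ distances between $\pi$ and the empirical law of the $k$ cell types. The labels are balanced, so $\mathbb E\Delta\lesssim k^{-1/2}$. From (A1), $\int(B-1)=0$ and $\mathbb E_\pi a=0$, we get
$$
\Big\|\int p^\circ dz_l-1\Big\|_\infty+\Big|\int A_l\Big|\lesssim\Delta,\qquad l=1,2.
$$
The normalized densities in (A7) are therefore uniformly within $O(\Delta)$ of the source and target densities of Section A.2, which are bounded below. The corresponding laws of the samples differ by $O(\sqrt n\,\Delta)$ in total variation. Averaging over the types gives
$$
\mathrm{TV}(Q_1,Q_2)\le\mathrm{TV}(Q_1^\circ,Q_2^\circ)+O(n^{-1}+\lambda^{1/2}),\tag{A8}
$$
where $Q_j^\circ$ is the law of the $8n$ colored points under hypothesis $j$.

*Step 2: the graph.* Regard each point $(z_1,z_2)$ as an edge. Independently for $l=1,2$, attach its $l$th end to the cell containing $z_l$ with probability $\chi(z_l)$. Otherwise attach that end to a new vertex with a fresh type drawn from $\pi$. Give the end the number $b=B(z_l)-1$.

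An end can be attached to a new vertex only where $B=0$. So in every case $A_l(z_l)=(1+b)a(t)$, where $t$ is the type of the vertex at that end. Denote this value by $A_{e,l}$. By the definition of $p^\circ$, we may generate the colors from (A7) with $K_e$ in place of $p^\circ$. All four probabilities are still at least $1/16$.

Reveal the locations, the attachments and the labels of all vertices. This information has the same law under both hypotheses, and revealing it cannot decrease the total variation distance. Given it, the types are independent as in Lemma A1, and the colorings of different components are independent.

*Step 3: one component.* Consider a component that is a tree with $r$ edges. Under hypothesis $j$, a given coloring has probability
$$
L_j=\mathbb E\prod_e\big(\alpha_e+\beta_eK_e+\delta\gamma_eK_eA_{e,j}\big),
$$
where $\alpha_e,\beta_e,\gamma_e$ depend only on the location and color of $e$. Moreover, $0\le\alpha_e+\beta_eK_e\le1$ and $|\gamma_eK_eA_{e,j}|\le1$.

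View $L_1-L_2$ as a polynomial in $\delta$. Its constant term is zero, and its linear coefficient is
$$
\sum_e\gamma_e\,\mathbb E\Big\{(A_{e,1}-A_{e,2})K_e\prod_{f\ne e}(\alpha_f+\beta_fK_f)\Big\}.
$$
Expanding the product gives a sum over subforests containing $e$. Each expectation factorizes over the components of its subforest. If $r\le J$, the factor from the component containing $e$ vanishes by (A3).

Consequently $L_1=L_2$ if $r=1$. If $2\le r\le J$, then $|L_1-L_2|\le2^{r+1}\delta^2$. For every $r$, $|L_1-L_2|\le2^{r+1}\delta$. There are $4^r$ colorings, each of probability at least $16^{-r}$. The squared Hellinger distance for the component is thus at most
$$
256^r\big\{\delta^4\,\mathbf 1(2\le r\le J)+\delta^2\,\mathbf 1(r>J)\big\}.\tag{A9}
$$

*Step 4: counting components.* The graph is bipartite. The expected number of cycles of length $2i$, including double edges, is at most $(8n/k)^{2i}$. So the graph is a forest except with probability $O(\lambda^2)$.

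Given one edge, another shares a cell with it with probability at most $2/k$. If $r$ edges form a connected set, the relation of sharing a cell contains a spanning tree on these $r$ edges. By Cayley's formula, the expected number of components with $r\ge2$ edges is at most
$$
\binom{8n}{r}r^{r-2}(2/k)^{r-1}\le k(C\lambda)^r .
$$
Sum (A9) over the components and apply Jensen's inequality. For small $\lambda$,
$$
\mathrm{TV}(Q_1^\circ,Q_2^\circ)\lesssim\lambda^2+\big(k\lambda^2\delta^4+k\lambda^{J+1}\delta^2\big)^{1/2}.
$$
Together with (A8), this proves the lemma. ∎

### A.4 Completion of the proofs

Suppose that $\mathrm{TV}(Q_1,Q_2)\le1/4$ and that $k$ is large. The test that compares $\widehat\theta$ with $1/2+\kappa\delta/64$ has error probabilities summing to at least $3/4$. By (A6), under one of the two priors, $|\widehat\theta-\theta|\ge\kappa\delta/64$ with probability at least $1/4$. The minimax risk over any class supporting both priors is therefore at least $\kappa\delta/256$.

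*Theorem 1(i).* Take $k\asymp n^{2/(1+4s)}$ and $\delta=c_0k^{-s}$. Since $s<1/4$, the ratio $\lambda\asymp n^{-(1-4s)/(1+4s)}$ decays polynomially. Fix $J$ so large that $n\lambda^J\to0$. We have $n^2\delta^4/k\asymp c_0^4$. For a small enough $c_0$ and large $n$, both priors lie in $\mathcal P$ and Lemma A2 gives $\mathrm{TV}\le1/4$. Hence $R_n(\mathcal P)\gtrsim n^{-2s/(1+4s)}$.

*Theorem 1(ii).* Take $k\asymp n^{1+\epsilon}$, $J>1/\epsilon$ and $\delta=c_0k^{-s}$ with $c_0$ small. Since $s\ge1/4$, every term in Lemma A2 tends to zero. Hence $R_n(\mathcal P)\gtrsim n^{-s(1+\epsilon)}\ge n^{-s-\epsilon}$.

*Theorem 1(iii).* Take $p=\omega=1$, and compare binary outcomes with constant means $1/2$ and $1/2+n^{-1/2}/4$. The two-point method gives $R_n(\mathcal P)\gtrsim n^{-1/2}$.

*Theorem 2.* Use the construction with $J=1$ and amplitude $\delta/4$. For any sufficiently large fixed $n$, letting $k\to\infty$ in Lemma A2 gives $\mathrm{TV}\le1/4$. Hence $R_n(\mathcal Q_\delta)\ge\kappa\delta/1024$. For the upper bound, if candidate $j$ is valid, then $|\theta-1/2|=|\langle w_j-1,m_j\rangle|\le\delta$.

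In all cases the lower bounds extend to small $n$, because the minimax risk is nonincreasing in $n$. ∎

## B Proof of Proposition 1 and of the upper bound in Theorem 1(i)

*Quadratic quantities.* Let $\widehat f$ be a fit from Section 2.2 at resolution $k$, and let $f$ be the function it estimates. The target density of $Z_j$ is $w_j\le\Lambda$, and its source density is 1. Hence, for every $h\in L_2$,
$$
\mathbb E\widehat f=\Pi_kf,\qquad \operatorname{Var}\langle\widehat f,h\rangle\lesssim\frac{\|h\|^2}{n},\qquad \mathbb E\|\widehat f\|^2\lesssim1+\frac kn.\tag{A10}
$$
Also $\|f-\Pi_kf\|\lesssim k^{-s}$ by Assumption 3.

The inner product of two independent fits therefore has bias $O(k^{-2s})$ and variance $O(n^{-1}+kn^{-2})$. Let $D$ be the largest absolute error among the six estimates in the first step of Section 2.2. Our choice of $k$ gives $\mathbb ED\lesssim e_n$. In particular, $R_n(\mathcal P_j)\lesssim e_n$.

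*Strict contraction.* Put $\rho=1-1/\Lambda$. By Assumption 1, $p=(1-\rho)+\rho p'$ for a density $p'$ with uniform marginals. Thus, for $l\ne j$,
$$
\operatorname{Var}_1\big[\mathbb E_1\{f(Z_j)\mid Z_l\}\big]\le\rho^2\operatorname{Var}_1f(Z_j).
$$
Suppose $\omega=w_j(Z_j)$. Then $w_l$ is a conditional expectation of $w_j$ and has the same mean, so
$$
\operatorname{Var}_1w_l\le\operatorname{Var}_1w_j\le\frac{\|w_j\|^2-\|w_l\|^2}{1-\rho^2}.\tag{A11}
$$
The same inequalities hold for $m_j,m_l$ when $\mu=m_j(Z_j)$.

*Both models correct.* On $\mathcal P_{\sf both}$, report $\widehat\theta_j$ for the candidate with the larger estimate of $\|w_j\|^2+\|m_j\|^2$. If the wrong candidate is selected, (A11) shows that the variances of $w_1,w_2,m_1,m_2$ are all $O(D)$. Since $\theta_j=\mathbb E_1Y+\operatorname{Cov}_1(w_j,m_j)$, we then have $|\theta_1-\theta_2|\lesssim D$. The error is $O(D)$ in either case, which completes Proposition 1.

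*One model correct.* Let $s<1/4$, so that $\sqrt{e_n}\asymp k^{-s}\asymp n^{-2s/(1+4s)}$. Suppose $\omega=w_j(Z_j)$. Either $\hat\jmath=j$, or (A11) bounds the variances of $w_1$ and $w_2$ by $O(D)$. In both cases the source $L_2$ distance between $\omega$ and $w_{\hat\jmath}(Z_{\hat\jmath})$ is $O(\sqrt D)$. The same argument applies to $\mu$ and $\hat l$ when an imputation model is correct. The other factor in (2) is bounded, so
$$
\mathbb E|\Theta_{\hat\jmath\hat l}-\theta|\lesssim\mathbb E\sqrt D\lesssim\sqrt{e_n}.
$$

It remains to bound the error of $\widehat C_{jl}$ for $j\ne l$. Its mean is
$$
\mathbb E_1\{\Pi_kw_j\cdot\Pi_km_l\}-\mathbb E_1\{(\Pi_k-\Pi_{k_0})w_j\cdot(\Pi_k-\Pi_{k_0})m_l\}.
$$
By the Cauchy–Schwarz inequality, this differs from $C_{jl}$ by $O(k^{-s}+n^{-2s})=O(\sqrt{e_n})$.

Given the fits, the variance of $\widehat C_{jl}(k,k')$ is $O(\|\widehat w_{j,k}\|^2\|\widehat m_{l,k'}\|^2/n)$, because $p\le\Lambda$. Its conditional mean is a bilinear form of norm at most one in two independent fits. Applying (A10) to each fit in turn gives
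$$
\operatorname{Var}\widehat C_{jl}(k,k')\lesssim n^{-1}(1+k/n)(1+k'/n).
$$
Each of the three terms in $\widehat C_{jl}$ has a resolution equal to $k_0\asymp n$, so its variance is $O(e_n^2)$. Summing over the finitely many pairs $(j,l)$ yields $\mathbb E|\widehat\theta_{\sf sel}-\theta|\lesssim\sqrt{e_n}$. ∎

## C Proof of Proposition 2

We use Dudley's entropy bound in the following form. Let $\zeta_i$ be independent, centered and bounded. Let $\mathcal G\subset\mathbb R^{n'}$ be uniformly bounded, with supremum-norm entropy $O(t^{-1/s})$. Then
$$
\mathbb E\sup_{f\in\mathcal G}|\mathbb M(\zeta f)|\lesssim n^{-1/2}+\inf_{0<t<1}\Big(t+n^{-1/2}\int_t^1u^{-1/(2s)}du\Big)\lesssim r_n.\tag{A12}
$$
By symmetrization, the same bound holds for centered empirical processes indexed by such classes. Write $U\approx V$ if $\mathbb E|U-V|\lesssim r_n$.

In the pooled sample, $\Pr(S_i=1\mid X_i)=1/\{1+\omega(X_i)\}$. For $\xi^*=\mu/(1+\omega)$, both $\mathbb M(\xi^*w)$ and $\widehat c(w)$ have mean $\mathbb E_1(w\mu)$. Comparing the minimizer $\xi$ with $\xi^*$ gives
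$$
\sup_{w\in\mathcal H}|\mathbb M(\xi w)-\widehat c(w)|\approx0.\tag{A13}
$$
Condition on the $X_i$ and on the second half of the source sample. Then $\xi$ is fixed, and the variables $S_i\omega(X_i)-(1-S_i)$ are independent and centered. Thus $I(\omega)\approx0$ by (A12).

*Case $\mu\in\mathcal F$.* Neither $\widehat v$ nor $\widehat w$ uses the outcomes in the pooled sample. For $v$ equal to either of them,
$$
\mathbb M(SvY)-\theta=\mathbb M\{Sv(Y-\mu)\}+\mathbb M[\{Sv-(1-S)\}\mu]+[\mathbb M\{(1-S)\mu\}-\theta].
$$
The first and last terms have expected absolute value $O(n^{-1/2})$. The middle term is at most $I(v)$ in absolute value.

Since $I(\widehat v)\le I(\omega)$, we get $\mathbb M(S\widehat vY)\approx\theta$. Taking $v=\widehat w$ shows that the expected distance from $\theta$ to the interval $\mathbb M(S\widehat wY)\pm I(\widehat w)$ is $O(n^{-1/2})$. Projection onto an interval is 1-Lipschitz, so $\widehat\theta_{\sf bal}\approx\theta$.

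*Case $\omega\in\mathcal H$.* Now $I(\widehat w)\le I(\omega)$, so $\widehat\theta_{\sf bal}\approx\mathbb M(S\widehat wY)$. Put $f^*=\xi(1+\omega)\in\mathcal F^+$. Then
$$
\mathbb M(S\widehat wY)\approx\widehat c(\widehat w)\approx\mathbb M(\xi\widehat w)\approx\mathbb M(S\widehat wf^*)\approx\mathbb M\{(1-S)f^*\}\approx\mathbb M(\xi\omega)\approx\widehat c(\omega)\approx\theta .
$$
The first and last steps are empirical process bounds, uniform over $\mathcal H$. The second and sixth follow from (A13), and the fourth from $I(\widehat w)\approx0$. The third and fifth follow from (A12), conditionally as above, because $\mathbb E\{S(1+\omega)\mid X\}=1$ and $\mathbb E\{(1-S)(1+\omega)\mid X\}=\omega$.

This proves Proposition 2. For the upper bounds in Theorem 1(ii) and (iii), let $\mathcal H$ and $\mathcal F$ consist of the functions $f(Z_j)$ with $j\in\{1,2\}$ and $f\in\Sigma(\nu,L)$, taking values in $[0,\Lambda]$ and $[0,1]$ respectively. ∎
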